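\documentclass[12pt]{article}
\usepackage[height=220mm,width=150mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{A short proof of stable phase retrieval for complex dictionary-sparse signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:}
In dictionary-sparse phase retrieval, a signal with few nonzero coefficients in a redundant dictionary is to be determined, up to a global phase, from intensity measurements. Xia and Huo stated that $\ell_1$-analysis minimization does this stably for complex signals under an $\ell_1$-dictionary restricted isometry property ($\ell_1$-DRIP). We give a one-page proof of their theorem, with a slightly weaker condition and a slightly smaller constant. The proof truncates the minimizer once and controls the discarded part by the Cauchy--Schwarz inequality. It needs no lifted program, no block decomposition of matrices and no convex sparse decomposition, and it avoids a norm identity in the original argument that fails for redundant dictionaries. Like that argument, it assumes that the dictionary is a Parseval frame and that the analysis coefficients of the signal are sparse. We show that the theorem is false without either assumption. The same proof also gives the exact recovery theorem for $\ell_q\;(0<q\le1)$-analysis minimization.

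\section{Introduction}\label{sec:I}

\subsection{Sparse Phase Retrieval}

Sparse phase retrieval asks for a sparse vector $\bx_0\in\CC^n$, given noisy values of the intensities $|\ba_i^*\bx_0|^2$, where $\ba_1,\dots,\ba_m\in\CC^n$ are known. Write $\mathbb{H}^{n\times n}$ for the Hermitian matrices, and define
\begin{equation}\label{def:A}
\A:\mathbb{H}^{n\times n}\to\mathbb{R}^m,\qquad \A(X):=(\ba_1^*X\ba_1,\dots,\ba_m^*X\ba_m).
\end{equation}
The data are $\by=\A(\bx_0\bx_0^*)+\mathbf{e}$ with $\|\mathbf{e}\|_2\le\varepsilon$. They do not change when $\bx_0$ is multiplied by a unimodular constant.

Wang and Xu \cite{WX} characterized exact recovery through $\ell_1$ minimization by a null space property. For real signals, Voroninski and Xu \cite{VX} derived exact recovery from a strong restricted isometry property, and Gao, Wang and Xu \cite{GWX} added stability. For complex signals, Xia and Xu \cite{XX21} introduced a restricted isometry property (RIP) for $\A$ on row-sparse matrices of rank at most two. They verified it for Gaussian measurements and deduced stable recovery from it. Their proof lifts the minimization to matrices, cuts the error matrix into a two-dimensional array of blocks, and treats the remote blocks with the convex sparse decomposition of \cite{CZ}. Huang, Sun and Xu \cite{HSX} obtained an analogous theorem for affine measurements. More recently, Xia and Xu \cite{XX25} proved instance optimality for amplitude measurements under a different hypothesis, a phaseless bi-Lipschitz condition.

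\subsection{Dictionary-Sparse Phase Retrieval}

For signals that are sparse in a redundant dictionary $D\in\CC^{n\times N}$, the analysis approach minimizes $\|D^*\bx\|_1$ in place of $\|\bx\|_1$. Cand\`es, Eldar, Needell and Randall \cite{CENR} studied it for linear measurements. Gao \cite{Gao}, and later Huo and Xiao \cite{HX}, gave stability results for real phaseless measurements. Xia and Huo \cite{XH} treated the complex case by carrying the argument of \cite{XX21} over to dictionaries. Their main result \cite[Theorem~2.2]{XH} assumes the $\ell_1$-DRIP of order $(2,2rk)$ with constants $\alpha,\beta$ (Definition~\ref{DRIP} below). It asserts that a minimizer $\hat\bx$ satisfies
\begin{equation}\label{XHbound}
\|\hat\bx\hat\bx^*-\bx_0\bx_0^*\|_F\le
\frac{1+\frac{4}{\sqrt r}+\frac1r}{\alpha-\frac{4\beta}{\sqrt r}-\frac{\beta}{r}}\cdot\frac{2\varepsilon}{\sqrt m}
\end{equation}
whenever the denominator is positive, together with the resulting bound on the distance from $\hat\bx$ to $\bx_0$ modulo phase.

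Throughout, $k$ is a positive integer, and we work under the assumptions
\begin{equation}\label{standing}
DD^*=I_n\qquad\text{and}\qquad\|D^*\bx_0\|_0\le k.
\end{equation}
The statement in \cite{XH} asks only that $\bx_0$ be a combination of $k$ columns of $D$. Its proof, however, opens by assuming $DD^*=I_n$, and it uses that the support of $D^*\bx_0$ has at most $k$ elements. Remark~\ref{necessary} shows that the statement is false if either assumption in (\ref{standing}) is left out.

We prove (\ref{XHbound}), with the terms $1/r$ and $\beta/r$ deleted, by decomposing a vector instead of a matrix. Write $\hat\bx=\bu+\bv$, where the head $\bu$ is sparse in $D$. On rank-one matrices, the upper half of the $\ell_1$-DRIP is an ordinary $\ell_2$ bound for the linear measurements $\ba_i^*\bx$. So one application of the Cauchy--Schwarz inequality shows that discarding the tail $\bv$ changes the intensities very little. The lower half is then applied once, to $\bu\bu^*-\bx_0\bx_0^*$. This route also closes a gap in the proof in \cite{XH} (see Remark~\ref{compare}).

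The ingredients have clear precedents. The tail estimate by sorted blocks is that of Cand\`es, Romberg and Tao \cite{CRT}. Its use with Parseval frames, where the head is measured after synthesis by $D$, comes from \cite{CENR}. The plan of bounding the full error by a truncated error, and the truncated error by the noise, is that of \cite{XX21,XH}. The closest argument is that of \cite[Remark~2.2]{XX25}, which also replaces the minimizer by a sparse vector and estimates the remainder linearly. It concerns amplitudes, with $D=I_n$, and rests on the bi-Lipschitz condition. What we add is that such a reduction works for intensities directly from the $\ell_1$-DRIP, for every Parseval frame and with no loss in the constants.

Section~\ref{sec2} contains the proof of the main theorem. Section~\ref{sec3} adapts it to the $\ell_q$-analysis model, and Section~\ref{sec:C} concludes.

\section{$\ell_1$-DRIP}\label{sec2}

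Let $\by=\A(\bx_0\bx_0^*)+\mathbf{e}$ with $\|\mathbf{e}\|_2\le\varepsilon$. This section concerns the $\ell_1$-analysis model
\begin{equation}\label{Dx}
\min_{\bx\in\CC^n}\|D^*\bx\|_1\qquad\text{subject to}\qquad\|\A(\bx\bx^*)-\by\|_2\le\varepsilon.
\end{equation}
We write $\bz_T$ for the vector that agrees with $\bz$ on the index set $T$ and vanishes elsewhere. Since $DD^*=I_n$, we have $\|D^*\bx\|_2=\|\bx\|_2$ and $\|D\bz\|_2\le\|\bz\|_2$ for all $\bx$ and $\bz$.

\begin{Definition}[$\ell_1$-DRIP, \cite{XH}]\label{DRIP}
Let $K\ge1$. The map $\A$ has the $\ell_1$-DRIP of order $(2,K)$ with constants $\alpha,\beta>0$ if
\begin{equation}\label{CDRIP}
\alpha\|DZD^*\|_F\le\frac1m\|\A(DZD^*)\|_1\le\beta\|DZD^*\|_F
\end{equation}
for every $Z\in\mathbb{H}^{N\times N}$ of rank at most two with at most $K$ nonzero rows.
\end{Definition}

Note that (\ref{CDRIP}) forces $\alpha\le\beta$.

\begin{Theorem}\label{recovery}
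Let $D$ and $\bx_0$ satisfy (\ref{standing}), and let $\A$ have the $\ell_1$-DRIP of order $(2,2rk)$ with
\begin{equation}\label{Ca}
\alpha-\frac{4\beta}{\sqrt r}>0.
\end{equation}
Then every solution $\hat\bx$ of (\ref{Dx}) satisfies
\begin{equation}\label{main}
\|\hat\bx\hat\bx^*-\bx_0\bx_0^*\|_F\le\frac{2C\varepsilon}{\sqrt m},
\qquad\text{where}\quad C=\frac{1+\frac{4}{\sqrt r}}{\alpha-\frac{4\beta}{\sqrt r}}.
\end{equation}
If $\bx_0\ne\mathbf{0}$, then also
\begin{equation}\label{main2}
\min_{c\in\CC,\,|c|=1}\|c\hat\bx-\bx_0\|_2\le\frac{2\sqrt2\,C\varepsilon}{\sqrt m\,\|\bx_0\|_2}.
\end{equation}
\end{Theorem}

The proof uses one elementary inequality, a slight extension of \cite[Lemma~3.2]{XX21}. We derive it through the product $\|\bu+\bw\|_2\|\bu-\bw\|_2$, the error measure used in the real case by Eldar and Mendelson \cite{EM}.

\begin{Lemma}\label{xy}
If $\bu,\bw\in\CC^n$ and $\langle\bu,\bw\rangle$ is real and nonnegative, then
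\[
\max\{\|\bu\|_2,\|\bw\|_2,\|\bu-\bw\|_2\}\cdot\|\bu-\bw\|_2\le\sqrt2\,\|\bu\bu^*-\bw\bw^*\|_F.
\]
\end{Lemma}

\begin{proof}
The maximum is at most $\|\bu+\bw\|_2$, and
\begin{align*}
\|\bu+\bw\|_2^2\,\|\bu-\bw\|_2^2&=(\|\bu\|_2^2+\|\bw\|_2^2)^2-4\langle\bu,\bw\rangle^2\\
&\le2\|\bu\|_2^4+2\|\bw\|_2^4-4\langle\bu,\bw\rangle^2=2\|\bu\bu^*-\bw\bw^*\|_F^2.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{recovery}]
Since $\alpha\le\beta$, condition (\ref{Ca}) gives $r>16$. Hence
\[
l:=\lfloor2rk\rfloor-k\ge(2r-2)k\ge(\sqrt r+1)^2k.
\]
Let $\bz:=D^*\hat\bx$ and $T_0:=\operatorname{supp}(D^*\bx_0)$. List the indices outside $T_0$ in order of decreasing $|z_i|$, and cut the list into blocks $T_1,T_2,\dots$ of length $l$, the last possibly shorter. Put
\[
\bu:=D\bz_{T_0\cup T_1},\qquad\bv:=\sum_{j\ge2}D\bz_{T_j},\qquad\sigma:=\sum_{j\ge2}\|\bz_{T_j}\|_2.
\]
Then $\hat\bx=\bu+\bv$ and $\|\bv\|_2\le\sigma$. Multiplying $\bx_0$ by a unimodular constant affects neither the theorem nor these definitions, so we may assume $\langle\bu,\bx_0\rangle\ge0$. The error splits as
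\[
\hat\bx\hat\bx^*-\bx_0\bx_0^*=G+R,\qquad G:=\bu\bu^*-\bx_0\bx_0^*,\qquad R:=\bu\bv^*+\bv\bu^*+\bv\bv^*.
\]

\textbf{Step 1}: Bound $R$ in terms of $G$.

For $j\ge2$, the entries of $\bz_{T_j}$ have modulus at most $\|\bz_{T_{j-1}}\|_1/l$, so $\sqrt l\,\|\bz_{T_j}\|_2\le\|\bz_{T_{j-1}}\|_1$. Also $\|\bz\|_1\le\|D^*\bx_0\|_1$, because $\bx_0$ is feasible. Therefore
\begin{equation}\label{cone}
\begin{aligned}
\sqrt l\,\sigma\le\|\bz_{T_0^c}\|_1&\le\|D^*\bx_0\|_1-\|\bz_{T_0}\|_1\le\|(D^*\bx_0-\bz)_{T_0}\|_1\\
&\le\sqrt k\,\|\hat\bx-\bx_0\|_2\le\sqrt k\,(\|\bu-\bx_0\|_2+\sigma).
\end{aligned}
\end{equation}
As $\sqrt{l/k}\ge\sqrt r+1$, this gives $\sigma\le\|\bu-\bx_0\|_2/\sqrt r$. By Lemma~\ref{xy},
\begin{equation}\label{RF}
\|R\|_F\le2\|\bu\|_2\sigma+\sigma^2\le\sqrt2\Big(\frac2{\sqrt r}+\frac1r\Big)\|G\|_F\le\frac4{\sqrt r}\|G\|_F.
\end{equation}

\textbf{Step 2}: Bound $G$ in terms of the noise.

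Let $B$ be the matrix with rows $\ba_i^*/\sqrt m$. If $\|\bw\|_0\le2rk$, the upper bound in (\ref{CDRIP}) for $Z=\bw\bw^*$ reads $\|BD\bw\|_2^2\le\beta\|D\bw\|_2^2$. Thus $\|B\bu\|_2\le\sqrt\beta\,\|\bu\|_2$ and, summing over the blocks, $\|B\bv\|_2\le\sqrt\beta\,\sigma$. The Cauchy--Schwarz inequality and (\ref{RF}) yield
\begin{equation}\label{RA}
\frac1m\|\A(R)\|_1\le2\|B\bu\|_2\|B\bv\|_2+\|B\bv\|_2^2\le\beta(2\|\bu\|_2\sigma+\sigma^2)\le\frac{4\beta}{\sqrt r}\|G\|_F.
\end{equation}
Both $\bu$ and $\bx_0=D(D^*\bx_0)$ are images under $D$ of vectors supported in $T_0\cup T_1$, a set of size at most $2rk$. So the lower bound in (\ref{CDRIP}) applies to $G$. Since $\hat\bx$ and $\bx_0$ are both feasible, $\|\A(G+R)\|_2\le2\varepsilon$, and hence
\begin{equation}\label{GF}
\frac{2\varepsilon}{\sqrt m}\ge\frac1m\|\A(G+R)\|_1\ge\Big(\alpha-\frac{4\beta}{\sqrt r}\Big)\|G\|_F.
\end{equation}

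By (\ref{RF}), $\|G+R\|_F\le(1+4/\sqrt r)\|G\|_F$, so (\ref{GF}) proves (\ref{main}). For (\ref{main2}), choose $|c|=1$ with $\langle c\hat\bx,\bx_0\rangle\ge0$, and apply Lemma~\ref{xy} to $c\hat\bx$ and $\bx_0$.
\end{proof}

The three remarks below describe the scope of the theorem. The proof does not depend on them.

\begin{Remark}\label{compare}
Condition (\ref{Ca}) is weaker than the condition in (\ref{XHbound}), and $C$ is smaller than the constant there. Thus Theorem~\ref{recovery} contains \cite[Theorem~2.2]{XH}, read with the assumptions (\ref{standing}) of its proof.

When that proof applies the lower bound in (\ref{CDRIP}), it uses $\|DZD^*\|_F=\|Z\|_F$ for a truncated coefficient matrix $Z$. For a redundant Parseval frame only ``$\le$'' holds in general, and this is the wrong direction for that step. For example, $D=(1,1)/\sqrt2$ and $Z=\operatorname{diag}(1,0)$ give $DZD^*=1/2$. The issue does not arise above, because $G$ is measured in the signal space from the start.
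\end{Remark}

\begin{Remark}\label{necessary}
Neither assumption in (\ref{standing}) can be dropped, even when $\bx_0$ is a multiple of one column of $D$. We use the following result \cite[Theorem~1.2]{XX21}. If the $\ba_i$ are independent standard complex Gaussian vectors and $m\gtrsim K\log(en/K)$, then with probability at least $1-2e^{-c_0m}$ the map $\A$ has the $\ell_1$-DRIP of order $(2,K)$ for $D=I_n$, with $\alpha=0.12$ and $\beta=2.45$. Here $c_0>0$ is an absolute constant.

Take $k=1$ and $r=10^4$, so that the denominator in (\ref{XHbound}) is positive. For large $n$, fix such a map with $K=2r$ and $m=n-1$. Some $\bh\ne\mathbf{0}$ is orthogonal to all the $\ba_i$. After permuting coordinates and scaling, $h_1=1$. Let $\bb_1,\dots,\bb_n$ be the standard basis. Then $\bx_0:=\bb_1$ and $\bx:=\bb_1-\bh$ have the same measurements, and the first entry of $\bx$ is zero. Choose an integer $M>\|\bx\|_1^2$, and set
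\[
D_1:=\big(\underbrace{M^{-1/2}\bb_1,\dots,M^{-1/2}\bb_1}_{M\text{ columns}},\bb_2,\dots,\bb_n\big),\qquad
D_2:=\big(M^{1/2}\bb_1,\bb_2,\dots,\bb_n\big).
\]
For $D\in\{D_1,D_2\}$, neither the rank nor the number of nonzero rows of $DZD^*$ exceeds that of $Z$. So the $\ell_1$-DRIP holds with the same order and constants. However,
\[
\|D^*\bx\|_1=\|\bx\|_1<\sqrt M=\|D^*\bx_0\|_1.
\]
Hence, for $\varepsilon=0$, no solution of (\ref{Dx}) is a unimodular multiple of $\bx_0$, and (\ref{XHbound}) fails. The dictionary $D_1$ satisfies the first assumption in (\ref{standing}), and $D_2$ satisfies the second.
\end{Remark}

\begin{Remark}
The form (\ref{def:A}) of $\A$, which is the setting of \cite{XH}, was used only for (\ref{RA}). A small change gives (\ref{XHbound}) for an arbitrary real-linear map $\A$. Let $rk$ be an integer, as it is in \cite{XH}, and take $l=(r-1)k$. With $\bv_1:=\bu$ and $\bv_j:=D\bz_{T_j}$ for $j\ge2$, we have
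\[
R=\sum_{(i,j)\ne(1,1)}\tfrac12(\bv_i\bv_j^*+\bv_j\bv_i^*).
\]
Now (\ref{CDRIP}) applies to each summand, so again $\frac1m\|\A(R)\|_1\le\beta(2\|\bu\|_2\sigma+\sigma^2)$. From (\ref{cone}) we get $\sigma\le\|\bu-\bx_0\|_2/(\sqrt{r-1}-1)$, and also $\sigma\le\|D^*\bx_0\|_1/\sqrt l\le\|\bx_0\|_2/\sqrt2$. The latter gives $2\|\bu\|_2+\sigma\le\frac3{\sqrt2}\|\bu+\bx_0\|_2$ by the Cauchy--Schwarz inequality. The display in the proof of Lemma~\ref{xy} then yields
\[
2\|\bu\|_2\sigma+\sigma^2\le\frac{3\|G\|_F}{\sqrt{r-1}-1}\le\Big(\frac4{\sqrt r}+\frac1r\Big)\|G\|_F.
\]
The last step holds because $(4+t)(\sqrt{1-t^2}-t)\ge(4+t)(1-\frac87t)>3$ for $t=r^{-1/2}<\frac14$. The rest of the proof is unchanged.
\end{Remark}

\section{$\ell_q$-DRIP}\label{sec3}

For $0<q\le1$, Xia and Huo also consider the noiseless $\ell_q$-analysis model
\begin{equation}\label{QDx}
\min_{\bx\in\CC^n}\|D^*\bx\|_q^q\qquad\text{subject to}\qquad\A(\bx\bx^*)=\A(\bx_0\bx_0^*),
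\end{equation}
with $\A$ as in (\ref{def:A}). The same two steps apply to it.

\begin{Definition}[$\ell_q$-DRIP, \cite{XH}]
Let $K\ge1$. The map $\A$ has the $\ell_q$-DRIP of order $(2,K)$ with constants $\varphi,\psi>0$ if
\begin{equation}\label{QDRIP}
\varphi\|DZD^*\|_F^q\le\|\A(DZD^*)\|_q^q\le\psi\|DZD^*\|_F^q
\end{equation}
for every $Z\in\mathbb{H}^{N\times N}$ of rank at most two with at most $K$ nonzero rows.
\end{Definition}

\begin{Theorem}\label{qrecovery}
Let $D$ and $\bx_0$ satisfy (\ref{standing}), let $0<q\le1$, and let $\A$ have the $\ell_q$-DRIP of order $(2,2rk)$ with
\begin{equation}\label{Qa}
\varphi>\frac{2^{2+q/2}}{r^{1-q/2}}\,\psi.
\end{equation}
Then every solution $\tilde\bx$ of (\ref{QDx}) satisfies $\tilde\bx\tilde\bx^*=\bx_0\bx_0^*$.
\end{Theorem}

\begin{proof}
Put $t:=r^{q/2-1}$. Since $\varphi\le\psi$, condition (\ref{Qa}) gives $t<1/4$. Hence $r>4$ and $l:=\lfloor2rk\rfloor-k\ge rk$. Define $\bz,T_j,\bu,\bv,G,R$ as in the proof of Theorem~\ref{recovery}, with $\tilde\bx$ in place of $\hat\bx$, and again arrange that $\langle\bu,\bx_0\rangle\ge0$. This time let $\sigma:=\sum_{j\ge2}\|\bz_{T_j}\|_2^q$, so that $\|\bv\|_2^q\le\sigma$.

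\textbf{Step 1}: Bound the tail in terms of $G$.

The ordering gives $l^{1-q/2}\|\bz_{T_j}\|_2^q\le\|\bz_{T_{j-1}}\|_q^q$ for $j\ge2$. By minimality, the subadditivity of $\|\cdot\|_q^q$ and H\"older's inequality,
\begin{align*}
l^{1-q/2}\sigma\le\|\bz_{T_0^c}\|_q^q&\le\|D^*\bx_0\|_q^q-\|\bz_{T_0}\|_q^q\le\|(D^*\bx_0-\bz)_{T_0}\|_q^q\\
&\le k^{1-q/2}\|\tilde\bx-\bx_0\|_2^q\le k^{1-q/2}(\|\bu-\bx_0\|_2^q+\sigma).
\end{align*}
Thus $\sigma\le t(\|\bu-\bx_0\|_2^q+\sigma)$, and so $\sigma\le\frac{4t}3\|\bu-\bx_0\|_2^q$. As $\frac{4t}{3}<\frac13$, Lemma~\ref{xy} gives
\begin{equation}\label{qtail}
2\|\bu\|_2^q\sigma+\sigma^2\le\frac{4t}3\Big(2+\frac13\Big)2^{q/2}\|G\|_F^q\le2^{2+q/2}\,t\,\|G\|_F^q.
\end{equation}

\textbf{Step 2}: Show that $G=0$.

Let $\nu(\bx)$ be the Euclidean norm of the vector $(|\ba_i^*\bx|^q)_{i=1}^m$. Then $\nu$ is subadditive, and $\nu(\bx)^2=\|\A(\bx\bx^*)\|_q^q$. The rank-one case of (\ref{QDRIP}) therefore gives $\nu(\bu)\le\sqrt\psi\,\|\bu\|_2^q$ and $\nu(\bv)\le\sqrt\psi\,\sigma$. Moreover, $\A(G)=-\A(R)$ and
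\[
|\ba_i^*R\ba_i|^q\le2|\ba_i^*\bu|^q|\ba_i^*\bv|^q+|\ba_i^*\bv|^{2q}.
\]
By the lower bound in (\ref{QDRIP}), the Cauchy--Schwarz inequality and (\ref{qtail}),
\[
\varphi\|G\|_F^q\le\|\A(R)\|_q^q\le2\nu(\bu)\nu(\bv)+\nu(\bv)^2\le2^{2+q/2}\,t\,\psi\,\|G\|_F^q.
\]
Condition (\ref{Qa}) forces $G=0$. Then $\sigma=0$ by (\ref{qtail}), so $\bv=\mathbf{0}$ and $\tilde\bx\tilde\bx^*=\bu\bu^*=\bx_0\bx_0^*$.
\end{proof}

\begin{Remark}
The condition in \cite[Theorem~3.3]{XH} is (\ref{Qa}) with the additional term $\psi/r^{2-q}$ on the right, and its proof also uses (\ref{standing}). Under these assumptions it follows from Theorem~\ref{qrecovery}.
\end{Remark}

\section{Conclusion}\label{sec:C}

For a Parseval frame and a signal with sparse analysis coefficients, both recovery theorems of \cite{XH} follow from the classical tail estimate of compressed sensing, the Cauchy--Schwarz inequality, and one elementary inequality for $\bu\bu^*-\bw\bw^*$. The two proofs use the upper isometry bound only on rank-one matrices, and the lower bound only on a single difference of two such matrices. We have not tried to optimize conditions (\ref{Ca}) and (\ref{Qa}), and we do not claim that they are sharp.

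\begin{thebibliography}{99}

\bibitem{CZ} T.~T. Cai and A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, \emph{IEEE Trans. Inform. Theory} 60 (2014), 122--132.

\bibitem{CENR} E.~J. Cand\`es, Y.~C. Eldar, D. Needell and P. Randall, Compressed sensing with coherent and redundant dictionaries, \emph{Appl. Comput. Harmon. Anal.} 31 (2011), 59--73.

\bibitem{CRT} E.~J. Cand\`es, J. Romberg and T. Tao, Stable signal recovery from incomplete and inaccurate measurements, \emph{Comm. Pure Appl. Math.} 59 (2006), 1207--1223.

\bibitem{EM} Y.~C. Eldar and S. Mendelson, Phase retrieval: Stability and recovery guarantees, \emph{Appl. Comput. Harmon. Anal.} 36 (2014), 473--494.

\bibitem{Gao} B. Gao, The $\ell_1$-analysis with redundant dictionary in phase retrieval, arXiv:1606.00597.

\bibitem{GWX} B. Gao, Y. Wang and Z. Xu, Stable signal recovery from phaseless measurements, \emph{J. Fourier Anal. Appl.} 22 (2016), 787--808.

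\bibitem{HSX} M. Huang, S. Sun and Z. Xu, Affine phase retrieval for sparse signals via $\ell_1$ minimization, arXiv:2209.08935.

\bibitem{HX} H. Huo and L. Xiao, Sparse phase retrieval with redundant dictionary via $\ell_q$ $(0<q\le1)$-analysis model, arXiv:2506.04576.

\bibitem{VX} V. Voroninski and Z. Xu, A strong restricted isometry property, with an application to phaseless compressed sensing, arXiv:1404.3811.

\bibitem{WX} Y. Wang and Z. Xu, Phase retrieval for sparse signals, arXiv:1310.0873.

\bibitem{XH} L. Xia and H. Huo, Stable recovery of complex dictionary-sparse signals from phaseless measurements, arXiv:2506.03961.

\bibitem{XX21} Y. Xia and Z. Xu, The recovery of complex sparse signals from few phaseless measurements, \emph{Appl. Comput. Harmon. Anal.} 50 (2021), 1--15; arXiv:1911.11301.

\bibitem{XX25} Y. Xia and Z. Xu, Instance optimality in phase retrieval, arXiv:2510.22578.

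\end{thebibliography}

\end{document}
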